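# How Far Ahead Can a Pilot See? Limits of Power Analysis for LLM Annotations When the Predictor Is Retrained

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based supervised learning (DSL) combines large language model (LLM) labels with expert annotations. Its power analysis uses a pilot of $m$ annotations to forecast the standard error that $n$ annotations would deliver. That forecast freezes the prediction model, although DSL retrains it. We determine how much can be gained by anticipating retraining, for binary labels and in the worst case over corpora and over $n\ge m$. The frozen forecast can err by order $m^{-1/2}$. For stable linear smoothers, such as ridge regression, we attain $m^{-3/4}$, which is optimal for that class up to logarithms. If ridge predictions are clipped to $[0,1]$, or passed through any nonconstant Lipschitz map into $[0,1]$, the optimal error has exact order $(m\log m)^{-1/2}$. The pilot then sees as far as $n\asymp m\log m$ and no farther. The same barrier holds for penalized logistic regression, and for depth-two regression trees the order $m^{-1/2}$ cannot be improved. The lower bounds hold at any fixed LLM accuracy below 100%, even if all features are known and the pilot is selected adaptively.

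## 1 Introduction

Researchers who use LLM annotations must decide how many documents to send to experts. Egami, Hinck, Stewart, and Wei (2024) address this decision within DSL. Their method trains a model to improve the LLM labels and then corrects the remaining errors with a random sample of expert annotations. Their power analysis estimates the variance of the correction from a pilot and rescales it to a larger sample.

Additional annotations help in two ways. They average out the errors of the prediction model, and they improve that model. Rescaling captures only the first effect. This is adequate when the model has converged on the pilot, as it may with a handful of LLM labels as inputs. With word counts or embeddings as inputs, most of the learning may lie ahead.

In this paper, we ask how much of that future learning any power analysis can anticipate. The analyst knows the learning algorithm, can read every unlabeled document, and can choose which documents enter the pilot. We show that these advantages are very valuable when predictions are linear in the labels, and that a step as mild as clipping removes almost all of their value.

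### Preview of Results

Table 1 gives the smallest achievable worst-case error in the forecast standard error.

| Retrained predictor | Lower bound | Upper bound |
|---|---|---|
| Least squares with a leverage guard | $m^{-3/4}/\log^3 m$ | $m^{-3/4}$ |
| Ridge with a nonconstant Lipschitz link into $[0,1]$ | $(m\log m)^{-1/2}$ | $(m\log m)^{-1/2}$ |
| Ridge-penalized logistic regression | $(m\log m)^{-1/2}$ | $m^{-1/2}$ |
| Greedy regression tree of depth two | $m^{-1/2}$ | $m^{-1/2}$ |

Table 1: **Minimax Forecast Error from a Pilot of Size $m$.** *Note*: Constants are omitted, and the bound on the LLM error rate is fixed. Rows 2 and 3 use penalty one and features of norm at most one.

The first two upper bounds use a uniformly sampled pilot and hold for every stable linear smoother (Assumption 1). The last two are attained by forecasting zero. To forecast standard errors to within $\varepsilon$, the necessary pilot size is therefore about $\varepsilon^{-4/3}$ in the first row, $\varepsilon^{-2}/\log(1/\varepsilon)$ in the second, and $\varepsilon^{-2}$ in the fourth.

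### Related Literature

Chen, Guo, and Li (2026) derive power formulas for prediction-powered inference (Angelopoulos et al. 2023) with a given predictor. Learning curves are commonly extrapolated by curve fitting (Viering and Loog 2023). A recent preprint instead fits a signal-and-noise model and simulates the learner at the target size ("How Much Is Left to Learn?" 2027). We impose no model on the curve or on the labels.

The closest work is Kong and Valiant (2018); see also Verzelen and Gassiat (2018). With known covariance and moment conditions, they estimate the error of the best linear predictor in dimension $d$ from $O(\sqrt d)$ labels. They obtain a similar result for a logistic model with Gaussian features. Our linear forecast borrows their use of products of pairs of labels, but it targets the finite-sample learning curve on an arbitrary corpus. Our main lower bound shows that a polynomial saving is impossible for the learning curves of clipped or logistic predictors on arbitrary corpora.

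Blum and Hu (2018) and Blanc et al. (2020) evaluate certain nearest-neighbor and tree learners with very few actively chosen labels. Known impossibility results concern black-box algorithms (Luo and Barber 2024) or testing under an unknown feature distribution (Blais, Ferreira Pinto, and Harms 2021; Chen and Patel 2022). Here both the algorithm and the features are fully known.

The horizon $m\log m$ also governs the prediction of unseen species (Good and Toulmin 1956; Orlitsky, Suresh, and Wu 2016). Trigonometric approximation and moment-matched priors come from the estimation of nonsmooth functionals (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011; Wu and Yang 2019). Hiding structure from adaptive queries behind an orthogonal matrix comes from the Forrelation problem (Aaronson and Ambainis 2018; Tal 2020; Bravyi et al. 2021).

### Roadmap

Section 2 defines the problem. Section 3 constructs the forecasts, Section 4 gives the lower bounds, and Section 5 discusses practice. Proofs are in the appendix.

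## 2 Power Analysis with a Retrained Predictor

### 2.1 Setup and Quantity of Interest

A corpus has $N$ documents. Document $i$ has a known LLM label $\widehat Y_i\in\{0,1\}$, known features $Q_i$, a known weight $\omega_i\in[0,1]$, and an unknown expert label $Y_i\in\{0,1\}$. Write $e_i=Y_i-\widehat Y_i$. The only restriction on the expert labels is that the LLM error rate satisfies $N^{-1}\sum_i e_i^2\le\delta$, where $0<\delta\le1$.

Let $I_0,\ldots,I_n$ be independent uniform draws from the corpus, and let $\widehat g_n$ be the predictor trained on $I_1,\ldots,I_n$. Define

$$
V(n)=\mathbb E\big[\omega_{I_0}\{Y_{I_0}-\widehat g_n(I_0)\}^2\big],\qquad s(n)=\sqrt{V(n)/n}. \tag{1}
$$

This is the part of the DSL standard error that annotation controls. In the variance formula of Egami et al. (2024, Appendix B.4), only one term depends on the sampling probability. For a category proportion with sampling probability $n/N$, that term contributes $V(n)/n$ with $\omega_i=1$. For a regression coefficient with a text-based outcome, $\omega_i$ is proportional to the squared regression weight of document $i$. The remaining terms have order $1/N$.

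A *power analysis with pilot size $m$* is any randomized procedure that requests at most $m$ expert labels, possibly adaptively, and reports $\widehat s(n)$. Throughout, $n\ge m\ge2$. For a given learner, Table 1 concerns

$$
\mathcal E(m)=\sup_{n\ge m}\ \sup_{\text{corpus}}\ \inf_{\text{power analysis}}\ \sup_{Y}\ \mathbb E|\widehat s(n)-s(n)|. \tag{2}
$$

### 2.2 Current Practice: Freezing the Predictor

Rescaling the pilot variance targets $\sqrt{V(m)/n}$. To see the discrepancy, suppose the LLM errs on $\delta m$ groups of documents, each making up a fraction $1/m$ of the corpus. Let the learner correct a group once it has seen one member. Then $V(n)=\delta(1-1/m)^n$.

At $n=2m$, the frozen target exceeds $s(n)$ by order $\sqrt{\delta/m}$, the order of the standard error itself. This does not contradict Egami et al. (2024), whose formula concerns the limiting predictor.

## 3 Forecasts That Anticipate Retraining

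### 3.1 Assumption: Stable Linear Smoothing

A *linear smoother* predicts $e_i$ by a weighted sum $u_i$ of the training errors. The weights may depend on anything except the expert labels, and the order of the training documents is irrelevant. For a list $S=(i_0,\ldots,i_n)$, let $W_S$ be the matrix with zero diagonal whose row $a$ holds the weights for predicting document $i_a$ from the other $n$.

**Assumption 1 (Stability).** *For every list $S$, the operator norm satisfies $\|I-W_S\|\le B$.*

Ridge regression with any penalty $\lambda\ge0$ satisfies this assumption once we add a *leverage guard*. The guard predicts $u_i=0$ if the new document, appended to the training set, has leverage above $1/2$.

Indeed, let $P$ be the hat matrix on $S$, so that $0\preceq P\preceq I$. The leave-one-out residual is $((I-P)e)_a/(1-P_{aa})$ when $P_{aa}\le1/2$, and it is $e_a$ otherwise. Hence $B=\sqrt5$ suffices. The guard never operates when $\lambda\ge\max_i\|Q_i\|^2$. Kernel ridge regression and group means are special cases.

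We make no assumption about the dimension, covariance, or distribution of the features, and the linear model need not fit.

### 3.2 Building Intuition with Linear Predictions

Suppose $\widehat g_n(i)=\widehat Y_i+u_i$. For $S=(I_0,\ldots,I_n)$, put $G=(I-W_S)^\top\operatorname{diag}(\omega_S)(I-W_S)$ and

$$
k_1(i)=\mathbb E[G_{00}\mid I_0=i],\qquad k_2(i,i')=n\,\mathbb E[G_{01}\mid I_0=i,\ I_1=i'].
$$

Both functions are determined by the unlabeled corpus. Draw a Poisson number of uniform pilot documents $i_1,i_2,\ldots$, with mean $m/2$, and set

$$
\widehat V=\frac2m\sum_t k_1(i_t)e_{i_t}^2+\frac4{m^2}\sum_{t\ne t'}k_2(i_t,i_{t'})e_{i_t}e_{i_{t'}}. \tag{3}
$$

This estimates the cross-validation error of a sample that has not yet been annotated. Report $\widehat s(n)=(\max\{\widehat V,0\}/n)^{1/2}$. If the Poisson number exceeds $m$, request no labels and report zero.

**Theorem 1.** *Under Assumption 1, for every corpus and every $n\ge m$,*

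$$
\mathbb E|\widehat s(n)-s(n)|\le CB\,\delta^{1/4}m^{-1/2}n^{-1/4},
$$

*where $C$ is an absolute constant.*

The error is $o(n^{-1/2})$ whenever $n=o(m^2)$.

### 3.3 Generalization to Bounded Predictions

Researchers often require predicted probabilities to lie in $[0,1]$. Let $\widehat g_n(i)=\phi(\widehat Y_i+u_i)$, where the link $\phi:\mathbb R\to[0,1]$ is Lipschitz. Clipping is the leading example.

The risk now involves interactions of all orders among the labels. We approximate $\phi$ by a trigonometric polynomial and estimate every interaction without bias. Stability limits the correlation between the estimation errors of different documents.

**Theorem 2.** *Under Assumption 1, for every corpus and every $n\ge m$, there is a power analysis with a uniformly sampled pilot such that*

$$
\mathbb E|\widehat s(n)-s(n)|\le \frac{C}{\sqrt{m\log m}}.
$$

*The constant depends only on $B$ and the Lipschitz constant of $\phi$.*

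The error is $o(n^{-1/2})$ whenever $n=o(m\log m)$.

## 4 Limits for Every Power Analysis

In this section $\delta$ is fixed and $\omega_i=1$. The constants $c,C>0$ may depend on $\delta$ and $\phi$. We say that a corpus *forces error $\Delta$* if every power analysis with pilot size $m$ has $\mathbb E|\widehat s(n)-s(n)|\ge\Delta$ for some expert labels with error rate at most $\delta$. The corpora below can be arbitrarily large.

### 4.1 Clipping and Logistic Regression

**Theorem 3.** *Consider either of the following learners, with features of norm at most one:*

*(a) ridge regression with $\lambda=1$, followed by any fixed nonconstant Lipschitz link $\phi:\mathbb R\to[0,1]$;*

*(b) logistic regression of $Y$ on $Q$, minimizing the summed log loss plus $\|w\|^2/2$.*

*For every $n\ge Cm\log m$, some corpus forces error $c/\sqrt n$.*

Since $s(n)\le1/\sqrt n$, a pilot beyond this horizon is, in the worst case, within a constant factor of having no pilot.

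The construction compares two scenarios. In one, part of the variation in the linear predictions is spread over many documents. In the other, it sits in a few extreme predictions, which the link flattens. We arrange for the two latent distributions to agree in their first $\log n$ moments. A Hadamard matrix then spreads each latent variable evenly across the labels, so that no choice of pilot can concentrate on it.

### 4.2 Linear Predictions

**Theorem 4.** *For least squares with the leverage guard and every $n\ge Cm\log^3n$, some corpus forces error*

$$
\frac{c}{\log^2n}\min\{n^{-1/2},\ m^{-1/2}n^{-1/4}\}.
$$

Taking $n\asymp m\log^3m$ gives the first lower bound in Table 1. The exponents of both $m$ and $n$ in Theorem 1 are therefore optimal under Assumption 1.

### 4.3 Trees

The logarithmic gain of Theorem 2 is not available for every learner. Consider a depth-two tree that chooses each split to reduce squared error the most and predicts leaf means.

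**Proposition 1.** *For this tree and every $n\ge Cm$, some corpus with four binary features forces error $c/\sqrt n$.*

## 5 Practical Guide

### 5.1 Planning with a Linear Predictor

Clipping to $[0,1]$ never increases squared error. The standard error of the unclipped smoother is therefore an upper bound on that of its clipped version. Researchers can budget with (3) and clip afterward. Theorem 3 shows that the additional saving from clipping cannot, in general, be forecast from a small pilot. When that saving matters, annotating in batches avoids a long extrapolation.

### 5.2 Limitations

The lower bounds use constructed corpora, and typical text may be easier. We forecast the variance term (1) and do not prove a normal approximation for DSL with a still-improving learner. The guarantees hold separately for each $n$, and we do not claim that the forecast in Theorem 2 is computationally efficient. Logarithmic gaps remain in rows 1 and 3 of Table 1. Proposition 1 does not cover fully grown forests.

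## 6 Concluding Remarks

How far the DSL power analysis can be improved depends on the model being retrained. For stable linear predictions, a pilot of $m$ annotations supports forecasts for nearly $m^2$. Once predictions pass through a bounded link, the worst-case horizon is $m\log m$, however the pilot is selected. The choice of prediction model thus affects both the precision of a study and how early that precision can be known.

## References

Aaronson, S., and A. Ambainis. 2018. "Forrelation: A Problem That Optimally Separates Quantum from Classical Computing." *SIAM Journal on Computing* 47.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. 2023. "Prediction-Powered Inference." *Science* 382.

Blais, E., R. Ferreira Pinto Jr., and N. Harms. 2021. "VC Dimension and Distribution-Free Sample-Based Testing." *STOC*.

Blanc, G., N. Gupta, J. Lange, and L.-Y. Tan. 2020. "Estimating Decision Tree Learnability with Polylogarithmic Sample Complexity." *NeurIPS*.

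Blum, A., and L. Hu. 2018. "Active Tolerant Testing." *COLT*.

Bravyi, S., D. Gosset, D. Grier, and L. Schaeffer. 2021. "Classical Algorithms for Forrelation." arXiv:2102.06963.

Cai, T. T., and M. G. Low. 2011. "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional." *Annals of Statistics* 39.

Chen, X., and S. Patel. 2022. "Distribution-Free Testing for Halfspaces (Almost) Requires PAC Learning." *SODA*.

Chen, Y. T., M. Guo, and S. Li. 2026. "Power Analysis for Prediction-Powered Inference." arXiv:2603.16041.

Egami, N., M. Hinck, B. M. Stewart, and H. Wei. 2024. "Using Large Language Model Annotations for the Social Sciences: A General Framework of Using Predicted Variables in Downstream Analyses." Working paper, November 17.

Good, I. J., and G. H. Toulmin. 1956. "The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased." *Biometrika* 43.

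"How Much Is Left to Learn? Predicting Model Accuracy Beyond the Learning Curve." 2027. arXiv:2612.50236.

Kong, W., and G. Valiant. 2018. "Estimating Learnability in the Sublinear Data Regime." *NeurIPS*.

Lepski, O., A. Nemirovski, and V. Spokoiny. 1999. "On Estimation of the $L_r$ Norm of a Regression Function." *Probability Theory and Related Fields* 113.

Luo, Y., and R. F. Barber. 2024. "The Limits of Assumption-Free Tests for Algorithm Performance." Preprint.

Orlitsky, A., A. T. Suresh, and Y. Wu. 2016. "Optimal Prediction of the Number of Unseen Species." *PNAS* 113.

Tal, A. 2020. "Towards Optimal Separations between Quantum and Randomized Query Complexities." *FOCS*.

Verzelen, N., and E. Gassiat. 2018. "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios." *Bernoulli* 24.

Viering, T., and M. Loog. 2023. "The Shape of Learning Curves: A Review." *IEEE Transactions on Pattern Analysis and Machine Intelligence* 45.

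Wu, Y., and P. Yang. 2019. "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen." *Annals of Statistics* 47.

# Appendix

## A Theory of the Forecasts

### A.1 Notation and a General Result

Write $\bar n=n+1$, $y_i=|e_i|$, and $\sigma_i=1-2\widehat Y_i$, so that $e_i=\sigma_iy_i$. Identify each function $F$ on $\{0,1\}^{\bar n}$ with its multilinear extension. With $\rho=2\bar n/m$, define the seminorm

$$
\|F\|_y^2=\sum_{J\ne\emptyset}\rho^{|J|}\Big(\prod_{j\in J}y_j\Big)|\partial_JF(y)|^2 .
$$

**Lemma 1.** *Suppose the known real functions $L_S$ are unchanged when the list $S$ and their arguments are permuted together. From a Poisson number of uniform draws with mean $m/2$, one can estimate $\mathbb E L_S(y_S)$ without bias and with variance at most $\mathbb E\|L_S\|_{y_S}^2$, where $S=(I_0,\ldots,I_n)$.*

**Proof.** Let $p(z)=\mathbb E L_S(z_{I_0},\ldots,z_{I_n})$, a known polynomial on $\mathbb R^N$. Let $X_i$ be $y_i$ times the number of draws of document $i$. The $X_i$ are observed, independent, and Poisson with means $\mu y_i$, where $\mu=m/(2N)$.

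Form $\widehat p$ by replacing each power $z_i^a$ with $(X_i)_a/\mu^a$, where $(x)_a$ is the falling factorial. This estimator is unbiased. For a Poisson variable with mean $t$,

$$
\mathbb E[(X)_a(X)_b]=\sum_k\binom ak\binom bk k!\,t^{a+b-k}.
$$

Applying this identity coordinatewise gives

$$
\operatorname{Var}(\widehat p)=\sum_{k\ge1}\frac1{k!\mu^k}\sum_{a_1,\ldots,a_k}y_{a_1}\cdots y_{a_k}\{\partial_{a_1}\cdots\partial_{a_k}p(y)\}^2 .
$$

By multilinearity and symmetry, the derivative equals

$$
(\bar n)_kN^{-k}\,\mathbb E\big[\partial_{\{0,\ldots,k-1\}}L_S(y_S)\mid I_0=a_1,\ldots,I_{k-1}=a_k\big].
$$

Jensen's inequality bounds the $k$th term of the variance by

$$
\frac{(\bar n)_k}{(m/2)^k}\binom{\bar n}k\,\mathbb E\big[y_{I_0}\cdots y_{I_{k-1}}\{\partial_{\{0,\ldots,k-1\}}L_S(y_S)\}^2\big].
$$

The first factor is at most $\rho^k$. Summing over $k$ completes the proof. □

The pilot exceeds $m$ with probability at most $e^{-m/6}$. Reporting zero in that event adds at most $e^{-m/6}s(n)$ to the error. This is absorbed in both theorems, because $s(n)\le B\sqrt{\delta/n}$ in Theorem 1 and $s(n)\le n^{-1/2}$ in Theorem 2.

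We also use the following fact. If $\widehat V$ is unbiased for $V\ge0$, then

$$
\mathbb E\Big|\sqrt{\max\{\widehat V,0\}}-\sqrt V\Big|\le\mathbb E|\widehat V-V|^{1/2}\le\operatorname{Var}(\widehat V)^{1/4}. \tag{A.1}
$$

### A.2 Proof of Theorem 1

Put $G'=\operatorname{diag}(\sigma_S)\,G\operatorname{diag}(\sigma_S)$ and $L_S(y)=y^\top G'y/\bar n$. By exchangeability, $\mathbb E L_S(y_S)=V(n)$, and the estimator of Lemma 1 is (3).

When $y_j=1$, we have $\partial_jL_S=\{2(G'y)_j-G'_{jj}\}/\bar n$. Also $\partial_{\{j,k\}}L_S=2G'_{jk}/\bar n$, and higher derivatives vanish. Since $\|G'\|\le B^2$,

$$
\|L_S\|_y^2\le B^4(9\rho+2\rho^2)\,\bar n^{-2}\sum_jy_j .
$$

The expectation of this bound is at most $CB^4\delta n/m^2$. Apply (A.1) and divide by $\sqrt n$. □

### A.3 Proof of Theorem 2

**Lemma 2.** *Let $M$ be a real $\bar n\times\bar n$ matrix with $\|M\|\le K$, and let $|\gamma_a|\le1$. Then $F(y)=\bar n^{-1}\sum_a\gamma_a\exp\{\mathrm i(My)_a\}$ satisfies, for every binary $y$,*

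$$
\|F\|_y^2\le(1+K/2)^2e^{\rho K^2}/\bar n .
$$

**Proof.** Put $\Xi_{aj}=y_j(1-e^{-\mathrm iM_{aj}})$ and $\gamma_a'=\gamma_a\exp\{\mathrm i(My)_a\}$. Then

$$
\Big(\prod_{j\in J}y_j\Big)\partial_JF(y)=\bar n^{-1}\sum_a\gamma'_a\prod_{j\in J}\Xi_{aj}.
$$

Each row of $\Xi$ has norm at most $K$. The entries of $\Xi-\mathrm iM\operatorname{diag}(y)$ are bounded in modulus by $M_{aj}^2/2$, so its absolute row and column sums are at most $K^2/2$. Hence $\|\Xi\|\le K+K^2/2$.

Let $\Gamma=\Xi\Xi^*$. Schur's inequality states that $\|\Gamma\circ A\|\le(\max_a\Gamma_{aa})\|A\|$ for positive semidefinite $\Gamma$, where $\circ$ is the entrywise product. Replacing sets by ordered tuples and allowing repeated indices, we obtain

$$
\sum_{|J|=k}\Big|\sum_a\gamma_a'\prod_{j\in J}\Xi_{aj}\Big|^2\le\frac1{k!}\sum_{a,b}\gamma_a'\overline{\gamma_b'}\,\Gamma_{ab}^k\le\frac{\bar n}{k!}(1+K/2)^2K^{2k}.
$$

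Multiply by $\rho^k/\bar n^2$ and sum over $k$. □

**Approximation.** Fix $T\ge1$. Extend the restriction of $\phi$ to $[-T,T]$ by reflection to a $4T$-periodic function with the same Lipschitz constant.

By Jackson's theorem, a Lipschitz function of period $4T$ is uniformly within $CT/k$ of a real trigonometric polynomial of degree $k$. Take $k=\lceil T^2\rceil$ and call this polynomial $\phi_T$. It has $O(T^2)$ bounded coefficients, and its frequencies are at most $\pi T$.

Let $V_T$ be (1) with $\phi_T$ in place of $\phi$. Stability and exchangeability give $\mathbb E(\widehat Y_{I_0}+u_{I_0})^2\le(B+2)^2$. The argument of the link thus leaves $[-T,T]$ with probability at most $(B+2)^2/T^2$. By the triangle inequality in $L^2$,

$$
|\sqrt{V_T}-\sqrt{V(n)}|\le C/T. \tag{A.2}
$$

**Estimation.** Let $L_S$ be the average weighted leave-one-out loss under $\phi_T$, so that $\mathbb E L_S(y_S)=V_T$. Expand the square, using $Y_a^2=Y_a=\widehat Y_a+\sigma_a(1-e^{\mathrm i\pi y_a})/2$. This writes $L_S$ as a sum of $O(T^4)$ bounded multiples of functions covered by Lemma 2, with

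$$
M=tW_S\operatorname{diag}(\sigma_S)+t'I,\qquad |t|\le2\pi T,\quad t'\in\{0,\pi\}.
$$

We may take $K=CT$. Lemmas 1 and 2 then give an unbiased estimator of $V_T$ with variance at most $CT^{10}e^{\rho K^2}/n$.

Choose $T=c\sqrt{(\log m)/\rho}$, with $c$ small enough that $\rho K^2\le\frac12\log m$. If $T\ge1$, the variance is at most $Cm^{-1/2}\log^5m$. By (A.1) and (A.2),

$$
\mathbb E|\widehat s(n)-s(n)|\le\frac C{\sqrt n}\Big(\frac1T+\frac1{\sqrt{\log m}}\Big)\le\frac{C'}{\sqrt{m\log m}}.
$$

If $T<1$, then $n\ge c'm\log m$, and reporting zero achieves the bound. □

## B Theory of the Lower Bounds

### B.1 Notation and a Reduction

By decreasing $\delta$, assume that $1/\delta$ is an integer. All constructions take $\widehat Y_i=0$, so $e=Y$.

In Sections B.3 and B.4, a fraction $\delta$ of the corpus is divided equally among *types*. Documents of one type share their features and label. All other documents have zero features and label zero. Replicating the corpus leaves $V(n)$ unchanged.

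**Lemma 3.** *Suppose $V(n)\in[0,1]$, and its means under two priors on the labels differ by at least $g$. If the two laws of the pilot transcript are within $g/2$ in total variation, then the expected forecast error is at least $g/(8\sqrt n)$ under one of the priors.*

**Proof.** We may truncate $\widehat s$ to $[0,n^{-1/2}]$. The two means of $n\widehat s^2$ then differ by at most $g/2$. Hence $\mathbb E|n\widehat s^2-V|\ge g/4$ under one prior. Finally, $|n\widehat s^2-V|\le2\sqrt n\,|\widehat s-s|$. □

### B.2 Two Label Distributions That No Small Pilot Distinguishes

For $d$ a power of two, let $H$ be the symmetric orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. For vectors, $|x|$ and $\langle x,x'\rangle$ denote the norm and inner product normalized by $d$, so $|x|^2=d^{-1}\sum_jx_j^2$. Let $a=\sqrt{2/\pi}$, and let $\mathsf G$ be standard normal.

**Lemma 4.** *Suppose $\psi$ has at most linear growth and*

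$$
|\psi(x)-\psi(x')|\le(1+|x|+|x'|)\,|x-x'|. \tag{B.1}
$$

*Put $\Psi_v(x)=\mathbb E\psi(ax+\sqrt v\,\mathsf G)$. Suppose that, for some $t\in\mathbb R$, $h\in(0,1]$, and $\gamma>0$,*

$$
|\Psi_1(t+h)-2\Psi_1(t)+\Psi_1(t-h)|\ge\gamma .
$$

*Then, for all large $d$, there are two laws for $b\in\{\pm1\}^d$ with these properties:*

*(i) The means of $F_\psi(b)=d^{-1}\sum_j\psi((Hb)_j)$ differ by at least $c_1>0$, which depends only on $(t,h,\gamma)$.*

*(ii) Any adaptive procedure reading at most $c_2d/\log d$ coordinates has transcript laws within $1/d$ in total variation. Here $c_2>0$ may also depend on $\psi$.*

**Proof.**

**Matching moments.** Let $r=\lceil\log d\rceil$, let $L\ge4$ be a constant, and put

$$
q(x)=\prod_{k=1}^r\Big(1-\frac{x^2}{k^2L^2}\Big),\qquad p(x)=x(x^2-h^2)\Big(1-\frac{4x^2}{L^2}\Big)q(x).
$$

Let the signed measure $\nu$ put mass $2h^2/p'(x)$ at $t+x$ for each root $x$ of $p$. By Lagrange interpolation, $\nu$ annihilates all polynomials of degree at most $2r+3$.

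The mass at $t$ is $-2$, and the masses at $t\pm h$ are $1+O(L^{-2})$. Since $q(L/2)\ge2/\pi$, the masses at $t\pm L/2$ are $O(L^{-2})$. At $x=\pm kL$,

$$
|xq'(x)|=\frac{(r-k)!\,(r+k)!}{r!^2}\ge1,
$$

so the masses at $t\pm kL$ are $O(k^{-4}L^{-2})$. Consequently $\int(1+x^2)\,d|\nu|\le C_t$, uniformly in $r$ and $L$. The atoms other than $t$ and $t\pm h$ contribute at most $C_t/L$ to $\int(1+|x|)\,d|\nu|$.

Write $\nu=\nu_+-\nu_-$, and let $\check\nu_+$ be the reflection of $\nu_+$ about zero. For small $\eta>0$, complete $\eta(\nu_++\check\nu_+)$ and $\eta(\nu_-+\check\nu_+)$ to probability measures $\mu_1$ and $\mu_0$ by adding mass at zero.

Then $\mu_1-\mu_0=\eta\nu$. The two laws share their first $2r+3$ moments, with mean zero and variance $\varsigma^2\le C_t\eta$. Both are supported in $[-R,R]$, where $R=|t|+rL$.

Under prior $k\in\{0,1\}$, draw $\theta_1,\ldots,\theta_d$ independently from $\mu_k$. Set

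$$
Z=H\theta,\qquad b_i=\operatorname{sign}(Z_i+\mathsf G_i),
$$

where the $\mathsf G_i$ are independent standard normal variables.

**Separation.** In this step, $o(1)$ refers to $d\to\infty$ with $\eta$ and $L$ fixed. Implicit constants depend only on $t$ unless indicated.

We have $\bar b_i:=\mathbb E[b_i\mid\theta]=aZ_i+\zeta_i$, where $|\zeta_i|\le|Z_i|^3$ and $|\bar b_i|\le|Z_i|$. Because $R=O(\log d)$ for fixed $L$,

$$
\mathbb EZ_i^4\le3\varsigma^4+o(1),\qquad \mathbb EZ_i^6\le15\varsigma^6+o(1).
$$

With $\xi=b-\bar b$, we have $Hb=a\theta+H\xi+H\zeta$. By (B.1), $|Hb|=1$, and Cauchy–Schwarz, deleting $H\zeta$ changes $F_\psi$ by at most $(3+|\zeta|)|\zeta|$. The expectation of this change is $O(\eta^{3/2})+o(1)$.

Given $\theta$, each $(H\xi)_j$ is a sum of independent centered terms bounded by $2/\sqrt d$. Its variance is $v(\theta)=1-|\bar b|^2$. Lindeberg's theorem, together with equality of second moments, shows that its quadratic Wasserstein distance from $\mathcal N(0,v(\theta))$ tends to zero uniformly.

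Put $v=1-a^2\varsigma^2$, which is the same under both priors. We have $|\bar b_i^2-a^2Z_i^2|\le2Z_i^4$. Moreover, $|Z|^2=|\theta|^2$ has mean $\varsigma^2$ and variance at most $R^4/d$. Therefore $\mathbb E|v(\theta)-v|=O(\eta^2)+o(1)$, and $|\theta|\le1$ outside an event of probability $O(R^4/d)$.

For $X,X'$ with second moments at most one, (B.1) gives

$$
|\mathbb E\psi(x+X)-\mathbb E\psi(x+X')|\le(3+2|x|)\,\|X-X'\|_{L^2}.
$$

Combining these estimates,

$$
\mathbb E_kF_\psi=\int\Psi_v\,d\mu_k+O(\eta^{3/2})+o(1).
$$

The bounds on $\nu$, the linear growth of $\psi$, and $1-v=O(\eta)$ give

$$
\Big|\int\Psi_v\,d\nu\Big|\ge\gamma-O(\eta)-O_\psi(1/L).
$$

Choose $\eta$ small in terms of $(t,h,\gamma)$, then $L$ large, and then $d$ large. This proves (i) with $c_1=\eta\gamma/2$.

**Indistinguishability.** Let a query reveal $Z_i+\mathsf G_i$, which only helps the procedure. Change the laws of $\theta_1,\ldots,\theta_d$ from $\mu_0$ to $\mu_1$ one at a time.

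At step $j$, condition on all other coordinates of $\theta$. Whichever new coordinate is queried, the answer is, up to a known shift and sign, a fresh draw from $\mathcal N(\theta_j/\sqrt d,1)$. A transcript of $m$ queries can therefore be simulated from $m$ such draws, and by sufficiency from $\sqrt{m/d}\,\theta_j+\mathsf G$.

Expand the two densities of this variable in Hermite polynomials. Since the first $2r$ moments agree, Cauchy–Schwarz bounds their total variation distance by

$$
\Big(\sum_{k>2r}\frac{(mR^2/d)^k}{k!}\Big)^{1/2}.
$$

If $m\le c_2d/\log d$ with $c_2$ small, then $mR^2/d\le2re^{-3}$. The $k$th term is then at most $e^{-2k}$, so the distance is at most $e^{-2r}\le d^{-2}$. Summing over the $d$ steps proves (ii). □

### B.3 Proof of Theorem 3

**The corpus.** Let $d$ be the largest power of two not exceeding $n/A$, where $A$ is a large constant. Put $\kappa^2=4\epsilon d/(\delta n)$, where $0<\epsilon\le1/4$. For large $A$, we have $\kappa\le1$.

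For each coordinate vector $\mathbf 1_k\in\mathbb R^d$, create four types:

- one with features $\kappa\mathbf 1_k$ and label $(1+b_k)/2$;
- one with features $-\kappa\mathbf 1_k$ and label $(1-b_k)/2$;
- two with features $\kappa H\mathbf 1_k$, labeled $(0,0)$ in case (a) and $(0,1)$ in case (b).

Each annotation reveals at most one coordinate of $b$. Also, $\mathbb E[QQ^\top]=(\delta\kappa^2/d)I$.

**Reduction to the population fit.** Both learners minimize $\sum_{j=1}^n\ell(Y_{I_j},Q_{I_j}^\top w)+\|w\|^2/2$, where $\ell$ is half the squared loss or the log loss. Call the minimizer $\widehat w$, and let $w^*$ minimize the expectation of this objective.

At $w^*$, the empirical gradient is a centered sum with second moment at most $n\kappa^2\,\mathbb E(\ell')^2\le n\kappa^2$. For squared loss, $\mathbb E(\ell')^2\le1$ follows by comparing $w^*$ with $w=0$. Strong convexity gives $\mathbb E\|\widehat w-w^*\|^2\le n\kappa^2$, and hence

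$$
\mathbb E\{Q_{I_0}^\top(\widehat w-w^*)\}^2\le\delta n\kappa^4/d\le1/(\delta A).
$$

Thus, uniformly in $b$, $V(n)$ is within $C/\sqrt A$ of the risk $V^*(b)$ of $w^*$. Put $x=\kappa w^*$. Below, "const" denotes a quantity independent of $b$.

**Case (a).** Take $\epsilon=1/4$. The first-order condition is $x=\epsilon(b-4x)$, so $x=b/8$. The combined loss of the first two types does not depend on $b$. Therefore

$$
V^*(b)=\text{const}+\frac\delta{2d}\sum_j\phi((Hb)_j/8)^2 .
$$

Let $\psi$ be a positive multiple of $\phi(\cdot/8)^2$ that is 1-Lipschitz. It is bounded and nonconstant. Gaussian convolution is injective on bounded continuous functions, so $\Psi_1$ is also bounded and nonconstant, and therefore not affine. Some second difference of $\Psi_1$ is nonzero, and Lemma 4 separates the two means of $V^*$ by a constant.

**Case (b).** Let $f(z)=\tanh(z/2)$, applied coordinatewise. The first-order condition and the risk are

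$$
x=\epsilon\{b-f(x)-Hf(Hx)\},\qquad V^*(b)=\text{const}+\frac\delta8\big\{|b-f(x)|^2+|f(Hx)|^2\big\}.
$$

Since $f$ is $\frac12$-Lipschitz and $f(0)=0$, we have $|x|\le2\epsilon$ and $|x-\epsilon b|\le2\epsilon^2$. Uniformly in $b$ and $d$, it follows that

$$
\begin{aligned}
|f(x)|^2&=f(\epsilon)^2+O(\epsilon^3),\\
|f(Hx)|^2&=|f(\epsilon Hb)|^2+O(\epsilon^3),\\
\langle b,f(x)\rangle&=f(\epsilon)+\tfrac12\langle b,x-\epsilon b\rangle+O(\epsilon^4),\\
\langle b,x-\epsilon b\rangle&=-\epsilon f(\epsilon)-\langle\epsilon Hb,f(\epsilon Hb)\rangle+O(\epsilon^3).
\end{aligned}
$$

The third line is Taylor's theorem at $\epsilon b$, and the fourth uses the first-order condition. Hence

$$
V^*(b)=\text{const}+\frac{\delta\epsilon^2}8\{F_{\psi_\epsilon}(b)+O(\epsilon)\},\qquad \psi_\epsilon(z)=\frac{\epsilon zf(\epsilon z)+f(\epsilon z)^2}{\epsilon^2}.
$$

The function $\psi_\epsilon$ has at most linear growth. It satisfies (B.1) because $|\psi_\epsilon'(z)|\le\frac32|z|$.

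As $\epsilon\to0$, $\psi_\epsilon(z)\to\frac34z^2$. By dominated convergence, the second difference of $\Psi_1$ at $(t,h)=(0,1)$ tends to $3/\pi$. Lemma 4 thus applies with $\gamma=1/2$ for all small $\epsilon$, and $c_1$ does not depend on $\epsilon$. Fix $\epsilon$ so that the $O(\epsilon)$ remainder is at most $c_1/4$. The two means of $V^*$ are again separated by a constant.

**Conclusion.** In either case, choose $A$ large enough that the means of $V(n)$ remain separated by a constant. If $n\ge Cm\log m$ with $C$ large, then $d$ is large and $m\le c_2d/\log d$. Lemma 4(ii) and Lemma 3 complete the proof. □

### B.4 Proof of Theorem 4

Norms and distances in this section are Euclidean. Put

$$
l=\log n,\qquad J=\lceil\log_2n\rceil,\qquad d=\lfloor\delta n/(12Jl)\rfloor\asymp n/l^2 .
$$

**A subspace.** Let $U$ be a uniformly random orthogonal $d\times d$ matrix. For fixed unit vectors, $\Pr(|x^\top Ux'|>t)\le2e^{-dt^2/2}$. Take a union bound over supports of size $m$ and over $\frac14$-nets of size $9^m$. This yields a fixed $U$ whose $m\times m$ submatrices all have norm at most $\alpha=C_0\sqrt{ml/d}$. The hypothesis on $n$ ensures that $\alpha\le1/2$.

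Set

$$
A=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad E=\{z\in\mathbb R^{2d}:Az=z\}.
$$

We compare $z\sim\mathcal N(0,I+\varrho A)$ at $\varrho=1$ and $\varrho=1-\tau$, where

$$
\tau=\min\Big\{1,\frac1{10\alpha\sqrt m}\Big\}\ge c\,l^{-3/2}\min\Big\{1,\frac{\sqrt n}m\Big\}. \tag{B.2}
$$

The squared distance from $z$ to $E$ has law $(1-\varrho)\chi^2_d$.

**Indistinguishability.** Condition on the procedure's randomness, and suppose it reads exactly $m$ distinct coordinates of $z$. The answers $x\in\mathbb R^m$ determine the queried set. Let $A_x$ be the corresponding principal submatrix, so $\|A_x\|\le\alpha$.

Multiplying the successive conditional Gaussian densities gives the log likelihood

$$
\Lambda(\varrho)=\text{const}-\tfrac12\log\det\Sigma_\varrho-\tfrac12x^\top\Sigma_\varrho^{-1}x,\qquad\Sigma_\varrho=I+\varrho A_x .
$$

For $\varrho\in[0,1]$,

$$
-\Lambda''(\varrho)\le x^\top\Sigma_\varrho^{-3}A_x^2x\le8\alpha^2\|x\|^2 .
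$$

Under $\varrho=1$, the derivative $\Lambda'(1)$ is a sum of conditional scores and has mean zero. Also, $x^\top\Sigma_1^{-1}x$ is a sum of $m$ squared standardized innovations, so $\mathbb E\|x\|^2\le3m/2$.

Taylor's theorem bounds the Kullback–Leibler divergence between the two transcript laws by $6\tau^2\alpha^2m\le0.06$. By Pinsker's inequality, their total variation distance is below $1/5$.

**Binary labels.** Create $D=4dJ$ types $(k,j,\pm)$, for $k\le2d$ and $j\le J$. Put $R=2\sqrt l$. If $|z_k|<R$, label type $(k,j,\pm)$ with the $j$th binary digit of $\max\{\pm z_k/R,0\}$. Otherwise label it zero. Each annotation depends on only one coordinate of $z$.

For $e\in\mathbb R^D$, define

$$
(\mathsf Te)_k=\sum_{j=1}^J2^{-j}(e_{k,j,+}-e_{k,j,-}),\qquad\mathcal L=\{e:\mathsf Te\in E\}.
$$

Take the features to be the rows of a matrix whose columns form a basis of $\mathcal L$. Since $\mathsf T\mathsf T^\top=c_JI$ with $c_J\in[1/2,2/3]$,

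$$
\operatorname{dist}(e,\mathcal L)=c_J^{-1/2}\operatorname{dist}(\mathsf Te,E).
$$

With probability $1-o(1)$, all $|z_k|<R$, and then $\|\mathsf Te-z/R\|\le\sqrt{2d}/n$. So, with probability at least $0.9$ under the respective prior,

$$
\frac{\operatorname{dist}^2(e,\mathcal L)}D\le\frac1{n^2}\quad(\varrho=1),\qquad\frac{\operatorname{dist}^2(e,\mathcal L)}D\ge\frac{c\tau}{l^2}\quad(\varrho=1-\tau). \tag{B.3}
$$

**The learning curve.** A given type is absent from the training sample with probability at most $e^{-n\delta/D}\le n^{-3}$. A document whose type is present has leverage at most $1/2$, so the guard does not operate on it.

When every type is present, the prediction vector therefore lies in $\mathcal L$. The second event in (B.3) thus implies $V(n)\ge c\tau/l^2$.

On the first event, let $e^*$ be the projection of $e$ onto $\mathcal L$. Because the learner is linear, $\sqrt{V(n)}$ is a seminorm in the label vector. Given labels $e^*$, the learner is exact unless the guard operates, so its risk is at most $n^{-3}$. Given labels $e-e^*$, stability bounds its risk by $5/n^2$. Hence $\sqrt{V(n)}\le C/n$.

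By (B.2), the values of $s(n)$ on the two events are separated by

$$
\Delta\ge\frac{c\sqrt\tau}{l\sqrt n}\ge\frac{c'}{l^2}\min\{n^{-1/2},\ m^{-1/2}n^{-1/4}\}.
$$

Thresholding $\widehat s(n)$ in the middle of this gap gives a test whose two error probabilities sum to at least $4/5$. After removing the exceptional events in (B.3), the forecast errs by at least $\Delta/2$ with probability at least $0.3$ under one prior. □

### B.5 Proof of Proposition 1

Let the features $Q\in\{\pm1\}^4$ be uniformly distributed over a corpus of size $N\ge n^3$. Put $\beta=A/\sqrt n$, where $A$ is a large constant. Under prior $k\in\{0,1\}$, draw the labels independently with

$$
\Pr(Y=1\mid Q)=\delta\big\{\tfrac12+\tfrac14Q_1Q_2+2k\beta Q_1+\beta Q_3+\beta Q_4\big\}.
$$

With probability $1-o(1)$, the documents $I_0,\ldots,I_n$ are distinct. Up to $o(1)$, the prior mean of $V(n)$ is therefore the risk under independent sampling from this model.

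A split into groups of sizes $n_+$ and $n_-$ reduces squared error by $n_+n_-/(n_++n_-)$ times the squared difference of the group means. Within a node, the first factor is the same for all available splits up to a factor $1+o_p(1)$. Each difference of means is within $O_p(n^{-1/2})$ of its population value, with a constant that does not depend on $A$.

Choose $A$ large and then $n$ large. Each of the following then holds with probability at least $1-\delta^2/100$.

- Under prior 0, the population differences for $Q_3$ and $Q_4$ are $2\delta\beta$. Those for $Q_1$ and $Q_2$ are zero, both at the root and after a split on $Q_3$ or $Q_4$. The tree splits on $Q_3$ and $Q_4$ and predicts $\delta/2+o_p(1)$.
- Under prior 1, the root splits on $Q_1$, whose difference is $4\delta\beta$. Both children split on $Q_2$, and the tree predicts $\delta(\frac12+\frac14Q_1Q_2)+o_p(1)$.

The prior means of $V(n)$ thus differ by at least $\delta^2/16-\delta^2/50-o(1)$.

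Each newly annotated document contributes at most $C\beta^2$ to the Kullback–Leibler divergence between the transcript laws, however it is selected. Their total variation distance is therefore at most $CA\sqrt{m/n}$, which is below $\delta^2/100$ once $n/m$ exceeds a large constant.

Under both priors, the error rate is at most $\delta$ with probability $1-o(1)$. Conditioning on this event changes the preceding bounds by $o(1)$. Lemma 3 with $g=\delta^2/32$ completes the proof. □
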